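# Worst-Case Lower Bounds for Hybrid Steepest-Descent Methods with Variable Parameters and Two Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a $\kappa$-Lipschitzian, $\eta$-strongly monotone gradient on a real Hilbert space, let $Q=\kappa/\eta>1$, and let $u^*\in C$ solve the variational inequality
$$\langle F(u^*),v-u^*\rangle\ge 0,\qquad \forall v\in C .$$
When the hybrid steepest-descent method uses a single projection, variable step sizes are known to reduce the error of the projected iterates by a factor $\varepsilon$ in $O(Q^{0.787}\log(1/\varepsilon))$ iterations. We show that, in the worst case, a second projection removes this gain. We construct quadratic problems on which every real sequence of step sizes needs $\Omega(Q\log(1/\varepsilon))$ iterations for large $Q$. The two projections may be averaged, alternated, or taken in any order with a fixed bound on consecutive repetitions. For alternation the bound is exact: among problems with $F(u^*)=0$, a constant step is minimax optimal at every iteration. In contrast, $O(Q^{0.793}\log(1/\varepsilon))$ iterations suffice if the nonexpansive mapping is linear and self-adjoint, the objective is quadratic and $F(u^*)=0$. A lower bound for constrained generalized pseudoinverses is also obtained.

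**Key Words:** Hybrid steepest-descent methods, variable parameters, lower bounds, step-size acceleration, projections, Hilbert space, constrained generalized pseudoinverses.

## 1. Introduction

Let $T_1,\dots,T_N$ be nonexpansive mappings on a real Hilbert space $H$, with a nonempty set $C$ of common fixed points. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, where $0<\eta<\kappa$. Then exactly one point $u^*\in C$ satisfies
$$\mathrm{VI}(F,C)\qquad\qquad \langle F(u^*),v-u^*\rangle\ge0,\qquad\forall v\in C.$$
Yamada's hybrid steepest-descent method (Ref. 1) approximates $u^*$ without projecting onto $C$. It has two forms.

**Algorithm (I).** For a single mapping $T$ and $u_0\in H$, put
$$x_n=Tu_n,\qquad u_{n+1}=x_n-\alpha_{n+1}F(x_n),\qquad n\ge0. \tag{1}$$

**Algorithm (II).** For indices $i(n)\in\{1,\dots,N\}$ and $u_0\in H$, put
$$x_n=T_{i(n)}u_n,\qquad u_{n+1}=x_n-\alpha_{n+1}F(x_n),\qquad n\ge0. \tag{2}$$

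The usual order in (2) is the cyclic one, $1,\dots,N,1,\dots,N,\dots$. In both algorithms $\|x_n-u^*\|\le\|u_n-u^*\|$, so a lower bound for the error of $x_n$ also holds for $u_n$.

Yamada, and later Xu and Kim (Ref. 2), proved strong convergence for suitable steps $\alpha_n\to0$. Zeng, Wong and Yao (Ref. 3) introduced variable parameters. They take $\alpha_n=\lambda_n\mu_n$, with $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$, and $\mu_n$ in a compact subinterval of $(0,2\eta/\kappa^2)$. Under a slow-variation condition on the steps and a condition on the iterates, they obtain strong convergence without requiring $\alpha_n\to0$. They apply this to projections and to constrained generalized pseudoinverses.

If $u_n\to u^*$, then $\alpha_{n+1}F(x_n)=x_n-u_{n+1}\to0$. Hence convergence with steps that do not tend to zero, which is the new case in Ref. 3, can occur only when
$$F(u^*)=0. \tag{3}$$

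We ask how much variable parameters can gain once every restriction on them is lifted. For general $F$ the answer is elementary. Take $T=I$ and $F=\eta I+\sqrt{\kappa^2-\eta^2}\,J$, where $J$ is a quarter turn of the plane. Each step multiplies the error by $(1-2\alpha_n\eta+\alpha_n^2\kappa^2)^{1/2}$, so the constant step $\eta/\kappa^2$ is best.

We therefore assume that $F=\theta'$ is a gradient, as it is for pseudoinverses, and we write
$$Q=\kappa/\eta,\qquad q=(Q-1)/(Q+1).$$
Under (3), the constant step $2/(\kappa+\eta)$ reduces the error by a factor $\varepsilon$ in $O(Q\log(1/\varepsilon))$ iterations.

For gradients, variable steps can do much better. With $T=I$ and quadratic $\theta$, Young's Chebyshev steps (Ref. 4) replace $Q$ by $\sqrt Q$. For general $\theta$, the silver steps of Altschuler and Parrilo (Ref. 5) replace $Q$ by $Q^{\nu}$, where $\nu=\log2/\log(1+\sqrt2)\approx0.7864$. Bok and Altschuler (Ref. 6, Corollary 2) extended this bound to the proximal gradient method. In particular, it holds for $\{x_n\}$ in (1) when $T$ is the projection $P_C$.

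In the other direction, Liu and Ye (Ref. 7) proved that predetermined nonnegative steps need $Q^{\nu-o(1)}\log(1/\varepsilon)$ iterations when $T=I$; see also Jeong and Hong (Ref. 8). These are the strongest earlier lower bounds that we know for (1) and (2) under (3). They leave open whether the acceleration survives when $P_C$ is replaced by projections onto simpler sets, which is the purpose of the hybrid method.

We prove that it does not. Let $P_1,P_2$ denote the projections onto closed convex sets $C_1,C_2$. Our results are as follows.

(a) For (1) with $T=\frac12(P_1+P_2)$, the relative error can be at least $\big(\frac{Q-1}{Q+146}\big)^{n+1}$ for all $n$ (Theorem 3.1).

(b) For (2) with two alternating projections, the minimax relative error under (3) is exactly $q^n$ (Theorem 3.2).

(c) Suppose that no projection is used more than $k$ times in succession in (2), and that $Q\ge24k^2$. Then the relative error can be at least $(1+288k^2/Q)^{-n}$, even if $P_2P_1$ maps $H$ onto $C$ (Theorem 3.3).

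(d) If $T$ is linear and self-adjoint, $\theta$ is quadratic and (3) holds, then explicit steps in (1) halve the error in fewer than $38Q^{\log_43}$ iterations. Here $T$ and $F$ need not commute (Theorem 3.4).

In each of (a)–(c), a single quadratic problem works against all real step sequences. The bounds thus cover negative steps, random steps, line searches, and steps chosen with full knowledge of the problem. They raise the exponent of $Q$ from $\nu$ to $1$, which is optimal under (3). They also hold for problems with $F(u^*)\ne0$ (Remark 3.5). Section 4 treats the pseudoinverse algorithm of Refs. 2 and 3.

## 2. Preliminaries

We denote by $\mathcal L(\eta,\kappa)$ the class of self-adjoint linear operators $F$ with $\eta I\le F\le\kappa I$. Such an $F$ is the gradient of $\frac12\langle Fx,x\rangle$. If also $0\in C$, then $u^*=0$ and (3) holds.

Replacing $(F,\alpha_n)$ by $(F/\kappa,\kappa\alpha_n)$ does not change the iterates. In proofs we may therefore take $\kappa=1$ and $\eta=1/Q$.

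The first lemma is a standard consequence of Ref. 9, Theorem 2.1.12, whose proof is valid in Hilbert space.

**Lemma 2.1.** If $F$ is a $\kappa$-Lipschitzian, $\eta$-strongly monotone gradient on $H$, then $I-\frac{2}{\kappa+\eta}F$ is $q$-Lipschitzian.

**Lemma 2.2.** If $K$ is a closed convex cone, then $\langle P_Kz,v\rangle\ge\langle z,v\rangle$ for all $z\in H$ and $v\in K$.

**Proof.** Take $y=P_Kz+v\in K$ in the inequality $\langle z-P_Kz,\,y-P_Kz\rangle\le0$. □

Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. The next lemma shows that scalar multipliers cannot steer most of a family of truncated recursions away from the endpoints at the same time.

**Lemma 2.3.** Let $c_1,\dots,c_n\in\mathbb R$ and $d_1,\dots,d_n\ge6$. Define functions on $[1,2]$ by
$$w_0\equiv1,\qquad w_j(s)=\pi\big(c_jw_{j-1}(s)+d_js\big),\quad 1\le j\le n. \tag{4}$$
Then the set $\{s:|w_n(s)|<1\}$ has measure at most $4/9$. In particular, $\int_1^2|w_n|\,ds\ge1/2$.

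**Proof.** This set is the union over $0\le m<n$ of the sets
$$E_m=\{s:\ |w_m(s)|=1,\ \ |w_j(s)|<1\ \text{ for } m<j\le n\}.$$
Fix $m$ with $E_m\neq\emptyset$. For $s\in E_m$ and $m<j\le n$, no truncation occurs in (4). Hence
$$c_jw_{j-1}(s)=w_j(s)-d_js<1-d_j .$$
It follows that $|c_j|>d_j-1$, and that $w_m$ has the constant value $-\operatorname{sgn}c_{m+1}$ on $E_m$.

Consequently, $w_j$ agrees on $E_m$ with an affine function of slope $\sigma_j$, where
$$\sigma_{m+1}=d_{m+1}\ge6,\qquad \sigma_j=c_j\sigma_{j-1}+d_j .$$
If $|\sigma_{j-1}|\ge6$, then
$$|\sigma_j|\ge(d_j-1)(|\sigma_{j-1}|-1)-1\ge5|\sigma_{j-1}|-6\ge4|\sigma_{j-1}|.$$
Thus $|\sigma_n|\ge6\cdot4^{n-m-1}$. Since $|w_n|<1$ on $E_m$, this set lies in an interval of length $\frac13\,4^{-(n-m-1)}$. The sum of these lengths is at most $4/9$. □

## 3. Hybrid Steepest-Descent Algorithms with Arbitrary Variable Parameters

We begin with Algorithm (I). If $C_1\cap C_2\ne\emptyset$, then this intersection is the fixed point set of $\frac12(P_1+P_2)$.

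**Theorem 3.1.** Let $Q>1$. There exist a separable Hilbert space, an operator $F\in\mathcal L(\eta,\kappa)$, closed convex cones $C_1,C_2$ and a unit vector $u_0$ with the following property. For every real sequence $\{\alpha_n\}$, algorithm (1) with $T=\frac12(P_1+P_2)$ satisfies
$$\|x_n-u^*\|\ge\Big(\frac{Q-1}{Q+146}\Big)^{n+1},\qquad n\ge0 .$$
In particular, $\|x_n-u^*\|\le\varepsilon$ requires $n+1\ge\frac{Q-1}{147}\log\frac1\varepsilon$.

**Remark 3.1.** A convex combination of proximal mappings is a proximal mapping (Moreau, Ref. 10). Hence $T=\operatorname{prox}_g$ for a closed convex function $g$, and
$$x_{n}=\operatorname{prox}_g\big(x_{n-1}-\alpha_nF(x_{n-1})\big).$$
The accelerated method of Ref. 6 has $\operatorname{prox}_{\alpha_ng}$ in place of $\operatorname{prox}_g$. Theorem 3.1 shows that this rescaling cannot be dispensed with.

**Proof of Theorem 3.1.** We take $\kappa=1$ and proceed in three steps.

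*Step 1. Construction.* Let $H=\mathbb R\times L^2[1,2]\times\mathbb R$, and put
$$F(t,y,\xi)=(\eta t,y,\xi),\qquad u_0=(1,0,0),\qquad a=\sqrt{2\eta}.$$
In $\mathbb R\times L^2[1,2]$, define a closed convex cone and a continuous linear functional by
$$K=\{(t,y):|y|\le at\ \text{a.e.}\},\qquad L(t,y)=\tfrac92at-\int_1^2s\,y(s)\,ds .$$
Since $\int_1^2s\,ds=\frac32$, we have
$$3at\le L(t,y)\le6at,\qquad (t,y)\in K. \tag{5}$$
Finally, set
$$C_1=\{(p,\sqrt2L(p)):p\in K\},\qquad C_2=\{(p,-\sqrt2L(p)):p\in K\}.$$

*Step 2. Two properties of $T$.* Given $z=(\tau,\zeta)\in\mathbb R\times L^2[1,2]$, let $p=(t,y)$ minimize $\|p-z\|^2+2L(p)^2$ over $K$. The two projections of $(z,0)$ are $(p,\pm\sqrt2L(p))$, so $T(z,0)=(p,0)$. The optimality condition for $p$ is
$$\langle p-z,p'-p\rangle+2L(p)L(p'-p)\ge0,\qquad p'\in K. \tag{6}$$

First let $p'$ range over the points of $K$ with first coordinate $t$. If $t>0$, then (6) yields
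$$y(s)=at\,\pi\Big(\frac{\zeta(s)}{at}+d\,s\Big)\ \text{ a.e.},\qquad\text{where } d=\frac{2L(p)}{at}\ge6 . \tag{7}$$

Next take $p'=p+v$, where $v=(1,a\operatorname{sgn}\zeta)\in K$. We have $\langle p,v\rangle\le(1+a^2)t$, and (5) gives $2L(p)L(v)\le72a^2t$. Hence (6) implies
$$\tau+a\int_1^2|\zeta|\,ds=\langle z,v\rangle\le(1+73a^2)t=(1+146\eta)t . \tag{8}$$

*Step 3. Induction.* We claim that $x_n=(t_n,at_nw_n,0)$, where $t_n>0$ and $w_0,\dots,w_n$ are as in Lemma 2.3.

For $n=0$, apply Step 2 to $z=(1,0)$. Inequality (8) gives $t_0\ge1/(1+146\eta)$, and (7) gives $w_0\equiv1$.

Suppose that the claim holds up to $n-1$. Then $u_n=(\tau,\zeta,0)$, with
$$\tau=(1-\alpha_n\eta)t_{n-1},\qquad \zeta=(1-\alpha_n)\,a\,t_{n-1}w_{n-1}.$$
By (8), Lemma 2.3 and $a^2=2\eta$,
$$(1+146\eta)t_n\ge\big(1-\alpha_n\eta+\eta|1-\alpha_n|\big)t_{n-1}\ge(1-\eta)t_{n-1}. \tag{9}$$
In particular $t_n>0$. Now (7) gives (4) for $j=n$, with $c_n=(1-\alpha_n)t_{n-1}/t_n$ and some $d_n\ge6$. This proves the claim.

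Since $u^*=0$ and $\|x_n\|\ge t_n$, the theorem follows from (9) and the bound on $t_0$. □

For a fixed number of iterations, the example can be made finite-dimensional. Replace Lebesgue measure by the uniform probability on the $M$ points $1+(j-\frac12)/M$, $1\le j\le M$. Their mean is still $\frac32$, and an interval of length $l$ has mass at most $l+1/M$. The bound in Lemma 2.3 becomes $4/9+n/M$. So the estimate holds for the first $n$ iterations in dimension $18n+2$.

We turn to Algorithm (II). For two alternating projections, the best possible rate can be found exactly.

**Theorem 3.2.** Let $Q>1$, and consider (2) with $T_1=P_1$, $T_2=P_2$ in cyclic order.

(i) There exist two lines $C_1,C_2$ through the origin of $\mathbb R^2$, an operator $F\in\mathcal L(\eta,\kappa)$ and a unit vector $u_0$ such that, for every real sequence $\{\alpha_n\}$,
$$\|x_n-u^*\|=q^n,\qquad n\ge0 .$$

(ii) If $F$ is a gradient, (3) holds and $\alpha_n\equiv2/(\kappa+\eta)$, then $\|u_n-u^*\|\le q^n\|u_0-u^*\|$.

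Hence, over the gradient problems that satisfy (3), the constant step minimizes the worst-case relative error of both $x_n$ and $u_n$ for every $n$.

**Proof.** Let $F=\operatorname{diag}(\eta,\kappa)$, and put
$$a_1=\frac{(\sqrt\kappa,\sqrt\eta)}{\sqrt{\kappa+\eta}},\qquad a_2=\frac{(\sqrt\kappa,-\sqrt\eta)}{\sqrt{\kappa+\eta}} .$$
These unit vectors come from the equality case of Wielandt's inequality (Ref. 11, Section 7.4). They satisfy
$$\langle Fa_1,a_2\rangle=0,\qquad\langle a_1,a_2\rangle=q. \tag{10}$$
Take $C_i=\mathbb Ra_i$ and $u_0=a_1$. By (10), for every real $\alpha$,
$$P_2(a_1-\alpha Fa_1)=qa_2,\qquad P_1(a_2-\alpha Fa_2)=qa_1 .$$
Thus $x_n=q^na_{i(n)}$, which proves (i).

Under (3), the point $u^*$ is fixed by $P_1$, $P_2$ and $I-\alpha F$. So (ii) follows from Lemma 2.1. □

**Remark 3.2.** The same example limits the mean step. Replace $a_1,a_2$ by $(\sqrt{1-s},\pm\sqrt s)$, where $0<s<1$. Step $n$ then multiplies the error by
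$$\big|1-2s+\alpha_n(\kappa s-\eta(1-s))\big| .$$
Suppose that $\{\alpha_n\}$ has period $m$ and mean $\bar\alpha>2/\kappa$. At $\eta=0$, the product over one period is $1+ms(\kappa\bar\alpha-2)+O(s^2)$. It therefore exceeds $1$ for some $s>0$ and all small $\eta>0$, and the iterates are then unbounded.

The two lines in Theorem 3.2 meet at a small angle, and the proof needs strict alternation. Our main result for Algorithm (II) removes both features. By a *run* we mean a maximal block of equal consecutive indices.

**Theorem 3.3.** Let $k\ge1$ be an integer and let $Q\ge24k^2$. There exist polyhedral cones $C_1,C_2\subset\mathbb R^{2k+1}$, an operator $F\in\mathcal L(\eta,\kappa)$ and a unit vector $u_0\in C=C_1\cap C_2$ with the following properties.

(i) Both $P_1P_2$ and $P_2P_1$ map the whole space onto $C$, and for all $z$,
$$\operatorname{dist}(z,C)^2\le\operatorname{dist}(z,C_1)^2+\operatorname{dist}(z,C_2)^2 .$$

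(ii) Suppose that $i(1),\dots,i(n)\in\{1,2\}$ consists of $r$ runs, each of length at most $k$. Then, for all real $\alpha_1,\dots,\alpha_n$, algorithm (2) with $T_i=P_i$ satisfies
$$\|x_n-u^*\|\ge\Big(1+\frac{288k^2}{Q}\Big)^{-r}.$$
In particular, $\|x_n-u^*\|\le\varepsilon$ requires $n\ge r\ge\frac{Q}{288k^2}\log\frac1\varepsilon$.

**Remark 3.3.** The order may be chosen adaptively, subject to the bound on the runs. Every periodic or almost cyclic order that uses both sets is covered, for a suitable $k$. With $k=2$, the theorem applies to the cyclic Algorithm (II) for every $N\ge2$: take $T_j=P_1$ for odd $j$ and $T_j=P_2$ for even $j$.

The proof uses a tridiagonal operator, so that each step reaches at most one new coordinate. This device is classical (Ref. 9, Section 2.1). The cones are designed so that each change of projection sends the iterate back to the start of such a chain.

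**Proof of Theorem 3.3.** Take $\kappa=1$, so that $k^2\eta\le1/24$. We write $x(j)$, $-k\le j\le k$, for the coordinates of $x$, and $e_j$ for the basis vectors.

*Step 1. The operator.* Put $\psi=\sqrt{8k\eta}$. Let $F$ be the symmetric tridiagonal matrix with
$$\langle Fx,x\rangle=\eta\|x\|^2+\frac18\sum_{\pm}\Big[\frac1k\big(x(\pm1)-\psi x(0)\big)^2+\sum_{j=2}^k\big(x(\pm j)-x(\pm(j-1))\big)^2\Big].$$
Clearly $F\ge\eta I$. The inequality $(b-c)^2\le2b^2+2c^2$ gives
$$\langle Fx,x\rangle\le5\eta\,x(0)^2+\big(\eta+\tfrac12\big)\sum_{j\ne0}x(j)^2\le\|x\|^2 .$$
Thus $F\in\mathcal L(\eta,1)$. We also record that
$$(Fx)(0)=3\eta\,x(0)-\frac{\psi}{8k}\big(x(1)+x(-1)\big). \tag{11}$$

*Step 2. A conjugate vector.* Define $\ell$ by $\ell(j)=0$ for $j<0$, by $\ell(0)=1$ and $\ell(1)=3\psi$, and by
$$\ell(j+1)-\ell(j)=\frac{2\psi}{k}+8\eta\sum_{l=1}^j\ell(l),\qquad1\le j<k. \tag{12}$$
By (11), $(F\ell)(0)=0$. If $k\ge2$, then
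$$(F\ell)(1)=\eta\ell(1)+\frac{2\psi}{8k}-\frac{\ell(2)-\ell(1)}8=0 .$$
For $2\le j<k$, (12) gives
$$(F\ell)(j)=\eta\ell(j)+\frac{\ell(j)-\ell(j-1)}8-\frac{\ell(j+1)-\ell(j)}8=0.$$
On the negative indices, only the entry $-1$ of $F\ell$ is nonzero. In summary,
$$(F\ell)(-1)=-\frac{\psi}{8k},\qquad (F\ell)(j)=0\quad\text{for } j\notin\{-1,k\}. \tag{13}$$

The numbers $\ell(1),\dots,\ell(k)$ are positive and increasing. Summing (12), we get
$$\ell(k)\le5\psi+4k^2\eta\,\ell(k)\le5\psi+\ell(k)/6 .$$
Hence $\ell(k)\le6\psi$, and
$$\|\ell\|^2\le1+36k\psi^2=1+288k^2\eta. \tag{14}$$

*Step 3. The cones.* Let
$$C_1=\{x:\ x(-j)=0\ \text{ and }\ 0\le x(j)\le\ell(j)x(0)\ \text{ for }1\le j\le k\}.$$
Let $C_2$ be the image of $C_1$ under the reflection $j\mapsto-j$ of the indices, which commutes with $F$. Then $C=\{te_0:t\ge0\}$, and $e_0,\ell\in C_1$. We take $u_0=e_0$, so that $x_0=e_0$.

For $x\in C_1$ we have $P_2x=x(0)e_0$, and symmetrically for $x\in C_2$. Moreover,
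$$\operatorname{dist}(z,C_1)^2\ge\min\{z(0),0\}^2+\sum_{j<0}z(j)^2,\qquad \operatorname{dist}(z,C_2)^2\ge\sum_{j>0}z(j)^2 .$$
The two right-hand sides add up to $\operatorname{dist}(z,C)^2$. This proves (i).

A point of $C_1$ stays in $C_1$ when a coordinate of positive index is set to zero. Therefore
$$j\ge1\ \text{ and }\ z(j)=0\quad\Longrightarrow\quad(P_1z)(j)=0. \tag{15}$$

*Step 4. The first iteration of a run.* Consider a run $i(m+1)=\dots=i(m+p)=1$, with $p\le k$. Then $x_m\in C_2$, because either $i(m)=2$ or $m=0$. Put $t=x_m(0)$.

We have $\langle x_m,\ell\rangle=t$, $x_m(1)=0$ and $0\le x_m(-1)\le3\psi t$. By (13) and (11),
$$\langle Fx_m,\ell\rangle\le0\le\langle Fx_m,e_0\rangle .$$
If $\alpha_{m+1}\ge0$, then Lemma 2.2 with $v=\ell$ gives $\langle x_{m+1},\ell\rangle\ge t$.

If $\alpha_{m+1}<0$, then Lemma 2.2 with $v=e_0$ gives $x_{m+1}(0)\ge t$. Since $x_{m+1}$ and $\ell$ have nonnegative coordinates, we again obtain $\langle x_{m+1},\ell\rangle\ge t$.

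*Step 5. The rest of the run.* The vector $x_m$ vanishes at all positive indices, and $F$ is tridiagonal. By (15) and induction, $x_{m+j}$ is supported in $\{0,\dots,j\}$ for $1\le j\le p$.

For $1\le j<p$, (13) therefore gives $\langle Fx_{m+j},\ell\rangle=0$. By Lemma 2.2, whatever the step size,
$$\langle x_{m+j+1},\ell\rangle\ge\langle x_{m+j},\ell\rangle .$$
Every $x\in C_1$ satisfies $\langle x,\ell\rangle\le\|\ell\|^2x(0)$. Combining these facts with Step 4, we find
$$x_{m+p}(0)\ge\|\ell\|^{-2}\,x_m(0).$$
By symmetry, the same holds for a run of the index 2. After $r$ runs, $\|x_n\|\ge x_n(0)\ge\|\ell\|^{-2r}$. Now (ii) follows from (14). □

The next theorem shows that acceleration does survive for linear self-adjoint mappings. For a finite list $\mathbf h$ of numbers, let $\overline{\mathbf h}$ be the reversed list. Define
$$\mathbf h_0=(1,0),\qquad\mathbf h_{j+1}=\big(\mathbf h_j,\ 4^{j-1},\ \overline{\mathbf h}_j,\ 0,\ \mathbf h_j\big),\quad j\ge0 .$$
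The list $\mathbf h_j$ has $3^{j+1}-1$ entries. Joining copies of a schedule by a long step is an idea from Ref. 5. Following a sweep by its reverse is the usual symmetrization of linear iterative methods.

**Theorem 3.4.** Let $T$ be a self-adjoint linear operator with $\|T\|\le1$, and let $F\in\mathcal L(\eta,\kappa)$. Let $j$ be the least integer with $4^j\ge6Q$, and put $m=3^{j+1}$. Let $\{\kappa\alpha_n\}$ repeat the list $(\mathbf h_j,0)$ periodically. Then $m<38Q^{\log_43}$, and algorithm (1) satisfies
$$\|u_{lm}-u^*\|\le2^{-l}\|u_0-u^*\|,\qquad l\ge0 .$$

**Remark 3.4.** By translation, the theorem covers affine $T$ and $F$ with such linear parts, provided that (3) holds.

If $C_1,C_2$ are subspaces, it applies to $T=\frac12(P_1+P_2)$. It also applies to $T=P_1P_2P_1$, which corresponds to (2) with the order $1,2,1,1,2,1,\dots$ and with two of every three steps equal to zero. Since $\log_43<0.793$, the cones cannot be replaced by subspaces for large $Q$, either in Theorem 3.1 or in Theorem 3.3 with $k\ge2$.

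**Proof of Theorem 3.4.** Take $\kappa=1$. For $\mathbf h=(h_1,\dots,h_n)$, put
$$W(\mathbf h)=T(I-h_nF)T\cdots T(I-h_1F)T .$$
The steps $\mathbf h$ produce $x_n=W(\mathbf h)u_0$. Also,
$$W(\overline{\mathbf h})=W(\mathbf h)^*,\qquad W(\mathbf h,h,\mathbf h')=W(\mathbf h')(I-hF)W(\mathbf h).$$
Writing $W_j=W(\mathbf h_j)$, we show that for every $j\ge0$,
$$W_j^*\big(I+\tfrac12 4^{j}F\big)W_j\le I. \tag{16}$$

*Step 1. The case $j=0$.* Put $S=T^2$, so that $0\le S\le I$ and $W_0=S(I-F)T$. For every $y$,
$$\tfrac12\|F^{1/2}Sy\|^2\le\|F^{1/2}y\|^2+\|y-Sy\|^2\le\|F^{1/2}y\|^2+\|y\|^2-\|Sy\|^2 .$$
That is, $S(I+\frac12F)S\le I+F$. Since $(I-F)(I+F)(I-F)\le I$ and $T^2\le I$, (16) holds for $j=0$.

*Step 2. The induction step.* Assume (16), and put
$$X=W_j^*W_j,\qquad Y=\tfrac124^jW_j^*FW_j,\qquad B=X-\tfrac12Y .$$
Then $X,Y\ge0$, $X+Y\le I$ and $W_{j+1}=W_jB$. It follows that $B\ge-\frac12I$ and
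$$X+4Y=3(X+Y)-2B\le3I-2B .$$
Consequently,
$$W_{j+1}^*\big(I+\tfrac124^{j+1}F\big)W_{j+1}=B(X+4Y)B\le3B^2-2B^3=I-(I-B)^2(I+2B)\le I .$$

*Step 3. Conclusion.* For the chosen $j$, (16) gives $\|W_j\|^2\le(1+4^j/(2Q))^{-1}\le\frac14$. The final zero step of each period gives $u_{(l+1)m}=W_ju_{lm}$. Finally, $4^{j-1}<6Q$ implies $m<9(6Q)^{\log_43}<38Q^{\log_43}$. □

**Remark 3.5.** The lower bounds do not depend on (3). In Theorems 3.1, 3.2(i) and 3.3, replace $H$ by $H\times\mathbb R$, $C_i$ by $C_i\times\{0\}$, $u_0$ by $(u_0,0)$, and $F$ by $(x,\xi)\mapsto(Fx,\kappa\xi+1)$. The solution is still $u^*=0$, but now $F(u^*)\ne0$. The new projected iterates are $(x_n,0)$, so their errors are unchanged.

We do not claim that the numerical constants in Theorems 3.1 and 3.3, the factor $k^2$, or the exponent in Theorem 3.4 are optimal.

## 4. Applications to Constrained Generalized Pseudoinverse

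Let $K\subset H$ be closed and convex, let $A$ be a bounded linear operator on $H$, and let $b\in H$. We normalize $\|A\|=1$. Suppose that the set $S_b$ of minimizers of $\|Ax-b\|$ over $K$ is nonempty, and that $\theta'$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone.

**Definition 4.1** (Refs. 1, 2). The $K$-constrained generalized pseudoinverse $\hat A_{K,\theta}$ assigns to $b$ the minimizer of $\theta$ over $S_b$.

For $\lambda\in(0,2)$, the mapping
$$Tx=P_K\big(x-\lambda A^*(Ax-b)\big) \tag{17}$$
is nonexpansive and has fixed point set $S_b$ (Ref. 2). In Refs. 2 and 3, $\hat A_{K,\theta}(b)$ is computed by algorithm (1) with this $T$ and with $F=\theta'$.

If $K=H$, then the linear part of $T$ is self-adjoint. Theorem 3.4 then gives acceleration for every quadratic $\theta$ that satisfies (3). A single linear constraint can prevent this, for any fixed $\lambda$.

**Theorem 4.1.** Let $\lambda\in(0,2)$ and $Q\ge16/\lambda^2$. In $\mathbb R^2$, there exist a line $K$ through the origin, an operator $A$ of norm one, a quadratic $\theta$ with $\theta'\in\mathcal L(\eta,\kappa)$, a unit vector $u_0$ and a number $\rho\in(0,1)$ with
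$$\rho\ge1-\frac{12}{\lambda Q}$$
such that the following holds. For $b=0$ and every real sequence $\{\alpha_n\}$, algorithm (1) with the mapping (17) satisfies
$$\|x_n-\hat A_{K,\theta}(b)\|=\rho^{\,n+1},\qquad n\ge0 .$$

**Proof.** Let $F,a_1,a_2$ be as in (10). Take $\theta(x)=\frac12\langle Fx,x\rangle$, $K=\mathbb Ra_1$ and $u_0=a_1$. For any $A$ we have $0\in S_0$, so $\hat A_{K,\theta}(0)=0$. Consider
$$\varphi(\beta)=\|a_1-\beta a_2\|^2-\lambda\langle a_1-\beta a_2,a_1\rangle=(1-\beta)(1-\beta-\lambda)+(2-\lambda)(1-q)\beta .$$
Put
$$\delta=\frac{4(1-q)}{\lambda}=\frac{8}{\lambda(Q+1)}\le\frac\lambda2 .$$
Then $\varphi(1)>0$ and $\varphi(1-\delta)\le-\delta\lambda/2+2(1-q)=0$. Hence $\varphi$ has a zero $\beta\in[1-\delta,1)$.

Let $A$ be the orthogonal projection onto the line spanned by $a_1-\beta a_2$. The equation $\varphi(\beta)=0$ says that $\lambda Aa_1=a_1-\beta a_2$, that is,
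$$(I-\lambda A^*A)a_1=\beta a_2 .$$
Since $I-\lambda A^*A$ is self-adjoint, (17) becomes $Tx=\beta\langle x,a_2\rangle a_1$. By (10),
$$T(a_1-\alpha Fa_1)=\beta q\,a_1\qquad\text{for every real }\alpha .$$
Thus $x_n=\rho^{n+1}a_1$ with $\rho=\beta q\in(0,1)$. Finally,
$$\rho\ge1-\delta-(1-q)=1-\frac{8+2\lambda}{\lambda(Q+1)}\ge1-\frac{12}{\lambda Q}.\qquad\square$$
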